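\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{enumitem}

\newcommand{\vx}{\vec{x}}
\newcommand{\vl}{\vec{\ell}}
\newcommand{\ve}{\vec{e}}
\newcommand{\vd}{\vec{d}}
\newcommand{\vL}{\vec{L}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\PS}{\mathsf{PSPACE}}
\newcommand{\move}{\textnormal{\textsc{Move}}}
\newcommand\bigo[1]{\mathcal{O}\!\left( #1\right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{The Sequential Social Medium Selection Game: Backward Induction
in Crowding Games\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$ content creators who arrive in a known order and choose, once
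and for all, one of $J$ social media. Each creator has its own utilities,
which are non-increasing in the final load of the chosen medium. This is the
sequential version of a crowding game, or player-specific singleton
congestion game. We show that, under complete information and fixed
tie-breaking, the subgame-perfect play from any history can be computed in
$\bigo{K^2J}$ operations, whereas direct backward induction visits
exponentially many load vectors. The proof identifies the final loads with
those of a static market in which early creators have priority. We then show
that deciding the next move is complete for the comparator circuit class
$\CC$, and is therefore equivalent to the stable marriage problem. Finally,
we show where tractability ends. The problem becomes $\PS$-complete if
contents may have size one or two. The same holds if some creators choose
from a family of bundles of media, for every fixed antichain of bundles that
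has at least two members and does not consist of singletons.
\end{abstract}

\section{Introduction}

Contents are published one after the other, and the attention that a content
receives depends on what is posted next to it later on. A creator who selects
a social medium should therefore anticipate the choices of its successors,
who will anticipate the choices of theirs. This paper asks whether that chain
of anticipations can be computed efficiently.

Our starting point is the game of Lebeau, Touati, Altman and
Abuzainab~\cite{LTAA}. A creator, called a seed, obtains
$N_j/\ell_j-\gamma_j$ on medium $j$, where $N_j$ is the audience, $\ell_j$
the number of seeds on the medium and $\gamma_j$ a cost. These authors prove
that anticipation is not needed in their game: if the seeds arrive one by one
and each takes the medium that is currently best, the result is a Nash
equilibrium. They close by asking what to do when the seeds value the media
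differently, in which case the game is a crowding game~\cite{Milch96}.

With different valuations, myopic arrivals already fail for two seeds
(Section~\ref{sec:examples}). Farsighted arrivals do succeed:
Milchtaich~\cite{Milch98} proved that every sequential crowding game has a
subgame-perfect equilibrium whose outcome is a Nash equilibrium. His theorem
does not tell a seed what to play, since there may be exponentially many
equilibrium load vectors and backward induction selects one of them. Even
after merging the histories that have equal loads, the recursion has
$\binom{K+J}{J}$ states for $K$ seeds and $J$ media. We show that this
recursion can be avoided altogether.

\paragraph*{Related work}
The closest result is~\cite{Milch98}. It also shows that every Nash
equilibrium that is not Pareto dominated by another one is reached for some
order of arrival. The known computational results on sequential congestion
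games are mostly negative. Paes Leme, Syrgkanis and Tardos~\cite{PST} prove
$\PS$-completeness for general congestion games and for scheduling on
unrelated machines. They also give a greedy algorithm for machine cost
sharing, where players benefit from each other's presence. Correa et
al.~\cite{CJKU} prove NP-hardness for two players in a network. On the
positive side, Groenland and Sch\"afer~\cite{GS} show that for
\emph{identical} players on an extension-parallel network, in the absence of
ties, the farsighted outcome is a permutation of the myopic one. To our
knowledge, no polynomial algorithm was known for general crowding games, even
when the players differ only in the resources they can access. Games with one
leader and simultaneous followers are a different model, studied
in~\cite{CMGC}.

Our tools come from matching theory. The ascending procedure that we use is
of the deferred acceptance type~\cite{GaleShapley,KC}, our uniqueness lemma
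follows the pattern of the rural hospitals theorem~\cite{GaleSoto}, and our
algorithm follows vacancy chains~\cite{BRR}. Our static market is related to
the cutoffs of~\cite{AL}, to the rationing equilibria with crowding of Phan,
Tierney and Zhou~\cite{PTZ}, and to the competitive assignments of
Bogomolnaia and Moulin~\cite{BM}. Kawase, Yamaguchi and Yokoi~\cite{KYY} use
repeated deferred acceptance to solve special cases of another sequential
game, in which workers accept or reject job offers. What is new here is that
one static market gives the exact backward induction loads of every crowding
game.

\paragraph*{Contributions of this paper}
Throughout, the utilities and the order of arrival are common knowledge, and
each seed breaks ties by a fixed order. We first prove that the
subgame-perfect loads of a crowding game are the unique loads at which a
certain static market clears (Theorem~\ref{thm:main}). It follows that
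inserting a seed anywhere in the order adds one unit to one load and changes
no other load. We then compute the whole play in $\bigo{K^2J}$ operations,
for arbitrary non-increasing utilities (Theorem~\ref{thm:algo}). This is the
order of magnitude of the table of utilities. We determine the exact
complexity of the next move, which is that of stable marriage
(Theorem~\ref{thm:cc}). We finally show that both features of the model, one
medium per seed and contents of equal size, are needed unless
$\mathsf{P}=\PS$ (Theorems~\ref{thm:bundles} and~\ref{thm:weights}).

\section{Model and Notations}

The seeds $\KK=\{1,\dots,K\}$ arrive in the order of their indices, and
$\JJ=\{1,\dots,J\}$ is the set of media. Seed $k$ observes the earlier
choices and selects a medium $s_k$ in a nonempty set $\JJ_k\subseteq\JJ$. Let
$\ell_j$ be the number of seeds on medium $j$ after the last arrival. Seed
$k$ then receives $u_k(s_k,\ell_{s_k})$. Our only assumption on the utilities
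is
$$u_k(j,\ell)\geq u_k(j,\ell+1)\qquad (j\in\JJ_k,\ \ell\geq1).$$
They are given as a table for $\ell\leq K$, and are extended by constants for
larger $\ell$. The extension proposed in~\cite{LTAA} is the case
\begin{equation}\label{eq:social}
u_k(j,\ell)=\frac{N_{kj}}{\ell}-\gamma_j .
\end{equation}

Each seed breaks ties according to its own fixed ranking of the media. We
order the pairs $(j,\ell)$ by decreasing utility, then by this ranking, then
by increasing $\ell$. This gives a strict total order $\succ_k$ such that
\begin{equation}\label{eq:mono}
(j,\ell)\succ_k(j,\ell')\iff \ell<\ell'.
\end{equation}

We write $(\ve_j)_j$ for the unit vectors. For a vector $\vx$ and a set
$A\subseteq\JJ$, we let $\vx(A)=\sum_{j\in A}x_j$. Inequalities between
vectors are coordinatewise.

A \emph{position} is a pair $(R,\vx)$, where $R\subseteq\KK$ is the set of
seeds still to arrive and $\vx\in\mathbb{N}^J$ is the load already present.
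Backward induction defines the final loads $F_R(\vx)$ and the next move
$\sigma_R(\vx)$ as follows. First, $F_\emptyset(\vx)=\vx$. If $k=\min R$ and
$R^-=R\setminus\{k\}$, then $\sigma_R(\vx)$ is the medium $j\in\JJ_k$ for
which the pair
$$\big(j,\ F_{R^-}(\vx+\ve_j)_j\big)$$
is best for $\succ_k$, and
$$F_R(\vx)=F_{R^-}\big(\vx+\ve_{\sigma_R(\vx)}\big).$$
These moves form a subgame-perfect equilibrium, which we call the
\emph{farsighted play}. If no seed is ever indifferent between two media, it
is the only subgame-perfect equilibrium. With ties there may be others, in
which the tie-breaking depends on the history~\cite{GS}. We make no claim
about those.

\section{Discrete Forecast Analysis}

\subsection{Forecasts}

Suppose that medium $j$ is expected to end with load $L_j$. A seed that
considers joining it may displace a later seed, and then faces the load
$L_j$. It may also displace nobody, and then faces $L_j+1$. An earlier seed
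has more successors to displace. This suggests describing each medium by a
load and by a cutoff in the order of arrival. We encode both in one integer.

\begin{definition}
A \emph{forecast} is a vector $\theta\in\mathbb{Z}^J$ with $\theta_j\geq K$
for all $j$. For $i\in\{0,\dots,K\}$, let
$$p_i(\theta_j)=\left\lfloor\frac{\theta_j+i}{K+1}\right\rfloor .$$
The \emph{announced loads} are $\vL(\theta)=(p_0(\theta_j))_{j}$. Seed
$i\geq1$ \emph{perceives} the load $p_i(\theta_j)\geq1$ on medium $j$. Its
\emph{choice} $c_i(\theta)$ is the medium $j\in\JJ_i$ for which
$(j,p_i(\theta_j))$ is best for $\succ_i$. The \emph{demand} of a set $R$ of
seeds is $\vd_R(\theta)=\sum_{i\in R}\ve_{c_i(\theta)}$. The forecast is
\emph{consistent} with $(R,\vx)$ if
$$\vx+\vd_R(\theta)=\vL(\theta).$$
\end{definition}

Each $p_i$ is non-decreasing, and
\begin{equation}\label{eq:chain}
p_0(\theta_j)\leq p_1(\theta_j)\leq\dots\leq p_K(\theta_j)
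\leq p_0(\theta_j)+1.
\end{equation}
Moreover, changing $\theta_j$ by one changes exactly one of the numbers
$p_0(\theta_j),\dots,p_K(\theta_j)$, and changes it by one.

\subsection{Existence and uniqueness of the announced loads}

\begin{lemma}\label{lem:subst}
Let $\theta,\theta'$ be forecasts, $R\subseteq\KK$ and $A\subseteq\JJ$.
Assume that for all $i\in R$,
\begin{align*}
p_i(\theta'_j)&\geq p_i(\theta_j)\quad\text{for } j\in A,\\
p_i(\theta'_j)&\leq p_i(\theta_j)\quad\text{for } j\notin A.
\end{align*}
Then $\vd_R(\theta')(A)\leq\vd_R(\theta)(A)$.
\end{lemma}
\begin{proof}
Otherwise some $i\in R$ has $a=c_i(\theta')\in A$ and
$b=c_i(\theta)\notin A$. By~\eqref{eq:mono},
\begin{align*}
(a,p_i(\theta_a))&\succeq_i(a,p_i(\theta'_a))\\
&\succ_i(b,p_i(\theta'_b))\succeq_i(b,p_i(\theta_b)),
\end{align*}
which contradicts $b=c_i(\theta)$.
\end{proof}

Given a position $(R,\vx)$, consider the following \emph{ascending
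procedure}:
\begin{enumerate}[label=Step \arabic*), leftmargin=4.5em]
\item Let $\theta_j=(K+1)x_j+K$ for all $j$.
\item As long as some $j$ has $x_j+\vd_R(\theta)_j>\vL(\theta)_j$, pick such
a $j$ and increase $\theta_j$ by one.
\end{enumerate}

\begin{lemma}\label{lem:exist}
The ascending procedure stops after at most $K(K+1)$ increments, at a
forecast that is consistent with $(R,\vx)$.
\end{lemma}
\begin{proof}
Consider the excess $\vx+\vd_R(\theta)-\vL(\theta)$. It is initially
nonnegative, because $\vL(\theta)=\vx$. An increment of $\theta_j$ either
raises the announced load of $j$ by one and changes no choice, or raises the
load that a single seed perceives on $j$. In the second case, that seed keeps
its choice or leaves $j$. In both cases the excess of $j$, which was
positive, falls by at most one, and no other excess falls. The excess
therefore stays nonnegative, so that $\vL(\theta)(\JJ)\leq\vx(\JJ)+K$ at all
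times.

Since $\theta_j\leq(K+1)\vL(\theta)_j+K$, the number of increments is at most
$(K+1)(\vL(\theta)(\JJ)-\vx(\JJ))\leq K(K+1)$. At the end no excess is
positive, so the excess is zero.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $\theta$ be consistent with $(R,\vx)$ and $\theta'$ with $(R',\vx\,')$.
If $R'\subseteq R$ and $\vx\,'\leq\vx$, then $\vL(\theta')\leq\vL(\theta)$.
In particular, all forecasts consistent with a given position announce the
same loads.
\end{lemma}
\begin{proof}
Let $A=\{j\mid\theta'_j>\theta_j\}$. By Lemma~\ref{lem:subst},
\begin{align*}
\vL(\theta')(A)&=\vx\,'(A)+\vd_{R'}(\theta')(A)\\
&\leq\vx(A)+\vd_{R'}(\theta)(A)\leq\vL(\theta)(A).
\end{align*}
On $A$ we have $\vL(\theta')_j\geq\vL(\theta)_j$, so equality holds for every
$j\in A$. Outside $A$ we have $\vL(\theta')_j\leq\vL(\theta)_j$.
\end{proof}

\subsection{Properties of the farsighted play}

The following theorem is the core of the paper. A farsighted seed need not
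make the choice that a consistent forecast assigns to it. However, when it
does better than that choice, it leaves all the final loads unchanged.

\begin{theorem}\label{thm:main}
For every position $(R,\vx)$ and every forecast $\theta$ consistent with it,
$$F_R(\vx)=\vL(\theta).$$
Moreover, if $k=\min R$ and $b=\sigma_R(\vx)$ differs from $c_k(\theta)$,
then $p_k(\theta_b)=\vL(\theta)_b+1$.
\end{theorem}
\begin{proof}
We use induction on $|R|$. If $R=\emptyset$, both sides equal $\vx$.
Otherwise let $k=\min R$, $R^-=R\setminus\{k\}$, $\vL=\vL(\theta)$,
$a=c_k(\theta)$ and $b=\sigma_R(\vx)$.

The forecast $\theta$ is consistent with $(R^-,\vx+\ve_a)$. By induction,
$F_{R^-}(\vx+\ve_a)=\vL$. This settles the case $b=a$.

Assume that $b\neq a$. By Lemma~\ref{lem:exist}, some forecast $\theta'$ is
consistent with $(R^-,\vx+\ve_b)$. Let $\vL'=\vL(\theta')$. By induction,
$\vL'=F_{R^-}(\vx+\ve_b)=F_R(\vx)$. The definition of $b$,
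Eq.~\eqref{eq:chain} and the definition of $a$ give, in this order,
$$(b,L'_b)\succ_k(a,L_a)\succeq_k(a,p_k(\theta_a))
\succ_k(b,p_k(\theta_b)).$$
Hence, by~\eqref{eq:mono} and~\eqref{eq:chain},
\begin{equation}\label{eq:key}
L'_b+1\leq p_k(\theta_b)\leq L_b+1.
\end{equation}
Every $i\in R^-$ arrives after $k$, and therefore
$$p_i(\theta'_b)\leq L'_b+1\leq p_k(\theta_b)\leq p_i(\theta_b).$$
Lemma~\ref{lem:subst} thus applies to $R^-$ and to the set
$$A=\{j\neq b\mid\theta'_j>\theta_j\}.$$
Since $b\notin A$, we obtain
\begin{align*}
\vL'(A)&=\vx(A)+\vd_{R^-}(\theta')(A)\\
&\leq\vx(A)+\vd_{R^-}(\theta)(A)\leq\vL(A).
\end{align*}
On $A$ we have $L'_j\geq L_j$, hence $L'_j=L_j$. Outside $A$ we have
$L'_j\leq L_j$, by~\eqref{eq:key} if $j=b$ and by the definition of $A$
otherwise. So $\vL'\leq\vL$. Both vectors have sum $\vx(\JJ)+|R|$, so they
are equal. The last assertion now follows from~\eqref{eq:key}.
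\end{proof}

We draw two consequences. The first is Milchtaich's theorem, of which this
gives a new proof.

\begin{proposition}[\cite{Milch98}]\label{prop:nash}
The outcome of the farsighted play is a Nash equilibrium of the simultaneous
game.
\end{proposition}
\begin{proof}
Let $\vl$ be the final loads. Let $\theta$ be consistent with the position
that seed $k$ faces, and let $a=c_k(\theta)$. By Theorem~\ref{thm:main},
$\vL(\theta)=\vl$, and playing $a$ also leads to $\vl$. For all $j\in\JJ_k$,
\begin{align*}
(s_k,\ell_{s_k})&\succeq_k(a,\ell_a)\succeq_k(a,p_k(\theta_a))\\
&\succeq_k(j,p_k(\theta_j))\succeq_k(j,\ell_j+1).\qedhere
\end{align*}
\end{proof}

The second is a counterpart, for different seeds, of the insertion and
neighborhood theorems of~\cite{LTAA}. It shows that errors do not grow along
the backward induction: a seed that is wrong about the utilities of $m$ other
seeds mispredicts no load by more than $m$.

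\begin{proposition}\label{prop:insert}
Inserting a seed at any place in the order changes the final loads from $\vl$
to $\vl+\ve_j$ for some $j$. If $m$ seeds change their utilities and their
places in the order, the new final loads $\vl\,'$ satisfy
$\|\vl-\vl\,'\|_\infty\leq m$ and $\|\vl-\vl\,'\|_1\leq 2m$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:unique},
$F_{R'}(\vec0)\leq F_R(\vec0)$ whenever $R'\subseteq R$. The sums of these
vectors differ by $|R\setminus R'|$, which proves the first claim. For the
second, delete the $m$ seeds. Each of $\vl$ and $\vl\,'$ exceeds the loads of
the remaining game by a nonnegative vector of sum $m$.
\end{proof}

\section{Algorithmic Determination of the Play}

Theorem~\ref{thm:main} already gives a polynomial algorithm, since a seed can
evaluate each of its moves by one run of the ascending procedure. We now show
that one run is enough for the whole game.

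When seed $k$ arrives, we withdraw it from the forecast. This opens a vacancy
on some medium $v$. We lower the forecast of $v$, without changing its
announced load, until a later seed fills the vacancy. The vacancy then moves
to the medium that this seed has left, and so on. Seed $k$ takes its favorite
among the media that the vacancy visits.

\begin{algorithm}\DontPrintSemicolon
\caption{FARSIGHTED\_PLAY}\label{algo:play}
\KwIn{A crowding game and a position $(R,\vx)$}
\KwOut{The moves $s_k$ of the seeds of $R$}
Compute $\theta$ by the ascending procedure\;
$\vL\leftarrow\vL(\theta)$\;
\While{$R\neq\emptyset$}{
 $k\leftarrow\min R$,\quad $R\leftarrow R\setminus\{k\}$\;
 $\eta\leftarrow\theta$,\quad $v\leftarrow c_k(\theta)$,\quad
 $s_k\leftarrow v$\;
 \While{$\eta_v>(K+1)L_v$}{
  $\eta_v\leftarrow\eta_v-1$\;
  \If{this changes $c_i(\eta)$ from $v'$ to $v$ for some $i\in R$}{
   $v\leftarrow v'$\;
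   \If{$v\in\JJ_k$ and $(v,L_v)\succ_k(s_k,L_{s_k})$}{
    $s_k\leftarrow v$,\quad $\theta\leftarrow\eta$\;}
  }
 }
 $\vx\leftarrow\vx+\ve_{s_k}$\;
}
\Return $(s_k)_k$
\end{algorithm}

\begin{theorem}\label{thm:algo}
For every crowding game with fixed tie-breaking and every position,
Algorithm~\ref{algo:play} returns the farsighted play. It uses $\bigo{K^2J}$
comparisons of utilities and elementary operations on integers.
\end{theorem}
\begin{proof}
Consider one round of the outer loop. Let $(R,\vx)$ and $\theta^0$ be the
position and the forecast at its beginning, $k=\min R$ and
$R^-=R\setminus\{k\}$. Assume that $\theta^0$ is consistent with $(R,\vx)$
and announces $\vL$, as it does in the first round.

\emph{Invariant.} Before and after each iteration of the inner loop, $\eta$
is a forecast and
\begin{equation}\label{eq:inv}
\vx+\ve_v+\vd_{R^-}(\eta)=\vL(\eta)=\vL .
\end{equation}
This holds initially. It implies $L_v\geq1$, so the loop condition ensures
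that after the decrement $\eta$ is still a forecast announcing $\vL$. The
decrement lowers the load that a single seed perceives on $v$. Either no
choice in $R^-$ changes, or one seed of $R^-$ moves from some $v'$ to $v$. In
the second case, replacing $v$ by $v'$ restores~\eqref{eq:inv}. Each
coordinate of $\eta$ decreases at most $K$ times, so the inner loop stops
after at most $KJ$ iterations.

Call a medium \emph{visited} if it is a value of $v$ during the round.
By~\eqref{eq:inv} and Theorem~\ref{thm:main}, $F_{R^-}(\vx+\ve_v)=\vL$ for
every visited $v$. Let $b=\sigma_R(\vx)$. By the same theorem,
$F_{R^-}(\vx+\ve_b)=F_R(\vx)=\vL$.

\emph{The medium $b$ is visited.} Suppose not, and let $\eta$ and $v$ have
their values at the end of the round. Then $b\neq c_k(\theta^0)$ and
$\eta_b=\theta^0_b$. The second part of Theorem~\ref{thm:main} and
Eq.~\eqref{eq:chain} give $p_i(\eta_b)=L_b+1$ for all $i\in R^-$.

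Let $\theta'$ be consistent with $(R^-,\vx+\ve_b)$. It announces $\vL$, so
$p_i(\theta'_b)\leq p_i(\eta_b)$ for all $i\in R^-$. With
$A=\{j\neq b\mid\theta'_j\geq\eta_j\}$, Lemma~\ref{lem:subst} gives
$$\vd_{R^-}(\theta')(A)\leq\vd_{R^-}(\eta)(A).$$
The left side equals $\vL(A)-\vx(A)$, because $b\notin A$. On the other hand,
$v\neq b$ and $\eta_v=(K+1)L_v\leq\theta'_v$, so $v\in A$. By~\eqref{eq:inv},
the right side equals $\vL(A)-\vx(A)-1$. This is a contradiction.

Since $b$ is the best move of seed $k$, it is its best visited medium at the
loads $\vL$. Hence $s_k=b$. By~\eqref{eq:inv}, the stored forecast $\theta$
is consistent with $(R^-,\vx+\ve_b)$ and announces $\vL$. This is the
assumption needed for the next round.

\emph{Running time.} We store the current choices and the demand, which takes
$\bigo{KJ}$ operations to initialize. The ascending procedure makes
$\bigo{K^2}$ increments. Each affects at most one seed, identified by the
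residue of $\theta_j$ modulo $K+1$, and costs $\bigo{J}$. In each round we
recompute the choices, at cost $\bigo{KJ}$. A decrement then costs
$\bigo{1}$, because the affected seed only compares $v$ with its current
choice. At most $K$ distinct media are visited, since each of them is the
choice of a seed of $R$ under $\theta^0$ (indeed $L_v>x_v$
by~\eqref{eq:inv}). So $\eta$ is copied at most $K$ times. A round thus costs
$\bigo{KJ}$, and there are at most $K$ rounds.
\end{proof}

\section{Exact Complexity and Limits}

Let \move\ be the following problem: given a game with rational utilities and
an action of the first seed, decide whether this action is its farsighted
move. The question after an arbitrary history is the same problem, since the
loads already present can be absorbed into the tables of utilities.

\subsection{Equivalence with stable marriage}

A comparator gate maps two bits $(p,q)$ to $(p\wedge q,\,p\vee q)$. A
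comparator circuit applies a sequence of such gates to pairs of wires, and
cannot copy a wire. The class $\CC$ of Mayr and Subramanian~\cite{MS}
consists of the problems that reduce in logarithmic space to evaluating one
output of such a circuit. It satisfies
$\mathsf{NL}\subseteq\CC\subseteq\mathsf{P}$. Deciding whether a given couple
belongs to the man-optimal stable marriage is $\CC$-complete,
see~\cite[Sec.~6]{CFL}.

\begin{theorem}\label{thm:cc}
For crowding games, \move\ is $\CC$-complete under logarithmic-space
reductions. It remains so when all seeds have the same utilities
$N_j/\ell-\gamma_j$ and each has access to at most two media.
\end{theorem}

Appendix~\ref{app:cc} contains the proof. It builds an explicit marriage
market in which the loads can be read from any stable matching.

\subsection{Publishing on several media}

Suppose now that an action may be a set $S$ of media. It adds one unit to the
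load of each of them, and is worth $\sum_{j\in S}u_k(j,\ell_j)$ to seed $k$.
Ties between actions are again broken by a fixed order.

Let $\mathcal{C}$ be a nonempty finite family of nonempty finite sets, none
of which contains another (an antichain). A \emph{copy} of $\mathcal{C}$ is
its image under an injection of its ground set into $\JJ$. In a
\emph{$\mathcal{C}$-game}, each seed either selects a single medium as
before, or has a copy of $\mathcal{C}$ as its set of actions.

\begin{theorem}\label{thm:bundles}
Fix an antichain $\mathcal{C}$.
\begin{enumerate}[label=(\roman*)]
\item If $\mathcal{C}$ has only one member, or consists of singletons, then
\move\ for $\mathcal{C}$-games is solvable in polynomial time.
\item In every other case, \move\ for $\mathcal{C}$-games is $\PS$-complete.
\item For $\mathcal{C}=\{\{1,2\},\{1,3\}\}$, it is $\PS$-complete even when
all seeds have the same utilities $N_j/\ell-\gamma_j$ and each has at most
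two actions.
\end{enumerate}
\end{theorem}

In case (iii), some seeds always publish on a home medium and only have to
select a second medium out of two. Their actions are the bases of a partition
matroid of rank two. So Theorem~\ref{thm:algo} does not extend to matroid
congestion games unless $\mathsf{P}=\PS$.

\subsection{Contents of different sizes}

Return to one medium per seed, but give each seed a weight, and let the load
of a medium be the total weight on it.

\begin{theorem}\label{thm:weights}
With weights in $\{1,2\}$ and seed-specific non-increasing utilities, \move\
is $\PS$-complete, even when each seed has access to only two media.
\end{theorem}

Theorems~\ref{thm:bundles} and~\ref{thm:weights} are proved in
Appendix~\ref{app:hard}.

\section{Numerical Examples}\label{sec:examples}

Take $K=2$, $J=3$ and the utilities~\eqref{eq:social} with zero costs. The
audiences of seed 1 are $(12,8,5)$. We vary those of seed 2.

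With $(12,5,4)$, myopic arrivals put both seeds on medium 1. Seed 1 then gets
$6$ and would rather get $8$ on medium 2, so this is not an equilibrium.
Under the forecast $(5,3,2)$, both seeds perceive the loads $(2,1,1)$, and
they choose media 2 and 1 respectively. The announced loads are $(1,1,0)$, so
the forecast is consistent. The farsighted play is indeed $(s_1,s_2)=(2,1)$.

With $(12,5,8)$, the profiles $(1,3)$ and $(2,1)$ are Nash equilibria with
different loads. Disjoint copies of this game thus have exponentially many
equilibrium load vectors. The forecast $(4,2,3)$ is consistent and selects
the loads $(1,0,1)$. Under it, seed 1 perceives the load 1 on the first
medium and seed 2 perceives the load 2.

With $(12,8,5)$, the forecast $(5,4,2)$ is consistent and sends seed 1 to
medium 2. The farsighted play is $(1,2)$, so this forecast gives the right
loads and the wrong moves. The vacancy chain corrects it. When $\eta_2$ falls
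from 4 to 3, seed 2 moves to medium 2. The vacancy reaches medium 1, and
seed 1 takes it.

\section{Conclusion}

The one-by-one arrival mechanism of~\cite{LTAA} remains efficient for seeds
with different utilities, once myopic choices are replaced by farsighted
ones. Each seed moves once, the outcome is a Nash equilibrium, and the whole
play is computed in $\bigo{K^2J}$ operations. A single move has the
complexity of stable marriage, while bundles of media or two content sizes
make it $\PS$-complete.

Our analysis requires each seed to know the utilities and the order of its
successors, so it does not give a learning rule for private utilities. It
would be interesting to know the complexity of the game when the successors
are drawn from a known distribution, and to describe all subgame-perfect
outcomes when tie-breaking may depend on the history.

\appendices

\section{Proof of Theorem~\ref{thm:cc}}\label{app:cc}

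\subsection{From the game to a marriage market}

The men are the quadruples $(i,j,\ell,t)$ with $i\in\KK$, $j\in\JJ_i$ and
$1\leq t\leq\ell\leq K+1$. For each $i$, sort them from best to worst
according to $\succ_i$ on $(j,\ell)$, and then by increasing $t$. Call the
sorted list $q^i_1,\dots,q^i_{r_i}$.

The women are the \emph{slots} $(j,t)$ with $j\in\JJ$ and $1\leq t\leq K+1$,
and the \emph{links} $\omega^i_1,\dots,\omega^i_{r_i-1}$ for each $i$. The
lists of acceptable partners are as follows, best first.
\begin{itemize}
\item Man $q^i_n=(i,j,\ell,t)$ lists $\omega^i_{n-1}$, then the slot $(j,t)$,
then $\omega^i_n$. Links that do not exist are omitted.
\item Link $\omega^i_n$ lists $q^i_n$, then $q^i_{n+1}$.
\item Slot $(j,t)$ lists the men $(i,j,\ell,t)$ by decreasing $\ell$, and
then by increasing $i$.
\end{itemize}

\begin{lemma}\label{lem:marriage}
In every stable matching, the slot $(j,t)$ is matched if and only if
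$t\leq F_\KK(\vec0)_j$.
\end{lemma}
\begin{proof}
With strict lists, all stable matchings match the same set of
persons~\cite{GaleSoto}. It is therefore enough to exhibit one stable
matching with this property.

Let $\theta$ be consistent with $(\KK,\vec0)$, so that
$\vL=\vL(\theta)=F_\KK(\vec0)$. Let $j_i=c_i(\theta)$ and
$m_i=p_i(\theta_{j_i})$. For each $j$, sort the $L_j$ seeds with $j_i=j$ by
decreasing $m_i$ and then by increasing $i$. Let $t_i$ be the rank of seed
$i$ in this order. Since $t_i\leq L_{j_i}\leq m_i\leq K+1$, the quadruple
$(i,j_i,m_i,t_i)$ is a man, say $q^i_{n_i}$. Match him to the slot
$(j_i,t_i)$. Match $q^i_n$ to $\omega^i_n$ for $n<n_i$, and to
$\omega^i_{n-1}$ for $n>n_i$. The matched slots are exactly those with
$t\leq L_j$.

The men with $n>n_i$ and the links with $n<n_i$ have their first choices. A
blocking pair would thus consist of a man $q^i_n=(i,j,\ell,t)$ with $n<n_i$
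and of the slot $(j,t)$. There are two cases.

If $(j,\ell)=(j_i,m_i)$, then $t<t_i$. The slot prefers its partner, by the
definition of the ranks.

Otherwise $(j,\ell)\succ_i(j_i,m_i)\succeq_i(j,p_i(\theta_j))$, so
$\ell<p_i(\theta_j)$ and $t\leq\ell\leq L_j$. The slot is then matched to a
man $(i',j,m_{i'},t)$ with $m_{i'}\geq L_j\geq\ell$. If $m_{i'}=\ell$, then
$p_{i'}(\theta_j)<p_i(\theta_j)$, so $i'<i$ by~\eqref{eq:chain}. Again the
slot prefers its partner.
\end{proof}

We now show that \move\ is in $\CC$. This class contains the man-optimal
stable marriage problem for complete lists, and it is closed under
logarithmic-space reductions and under uniform $\mathsf{AC}^0$ Turing
reductions~\cite[Thm.~10 and Sec.~6]{CFL}. To obtain complete lists, add
dummy persons to balance the two sides and append the unacceptable partners
to the end of each list. The acceptable couples of a stable marriage then
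form a stable matching of the original market.

For each $j\in\JJ_1$, consider the game that remains after seed 1 selects
$j$. Its market can be built in logarithmic space, so it can be decided in
$\CC$ whether a given slot has an acceptable partner. By
Lemma~\ref{lem:marriage}, the predicate ``selecting $j$ leads to the final
load $\ell$ on $j$'' is in $\CC$. Finally, \move\ is a constant-depth
combination of polynomially many such predicates and of comparisons for
$\succ_1$.

\subsection{From a comparator circuit to the game}

View a comparator circuit with $G$ gates as an acyclic directed multigraph.
Each input node has one outgoing arc. Each gate has two incoming arcs and two
outgoing arcs, labeled $\wedge$ and $\vee$. Each output node has one incoming
arc and no outgoing arc. Let $\delta_g$ be the out-degree of node $g$. Let
$M_g$ be $16^{G+1}$ for an input, $16^{G+1-q}$ for the $q$th gate, and $1$
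for an output.

Each node $g$ becomes a medium, with
$$N_g=(2\delta_g+1)M_g,\qquad\gamma_g=2M_g.$$
Each arc $g\to g'$ becomes a seed with access to $g$ and $g'$. Let $R$ be the
set of these \emph{arc seeds}. We order them so that, at each gate, the seed
of the outgoing arc $\wedge$ precedes that of the outgoing arc $\vee$.

The utility $N_g/\ell-\gamma_g$ has absolute value at most $3M_g$. If
$\delta_g\geq1$, it is at least $M_g/2$ for $\ell\leq\delta_g$, and at most
$-M_g/3$ for $\ell>\delta_g$. Along an arc $g\to g'$ we have
$M_g/3>3M_{g'}+2$. The seed of this arc therefore has the preferences
\begin{equation}\label{eq:arc}
(g,\ \ell\leq\delta_g)\succ(g',\ \text{any load})\succ(g,\ \ell>\delta_g),
\end{equation}
with utility gaps larger than 2.

\begin{lemma}\label{lem:circuit}
Let $\vx$ be $0$ or $1$ on each input and $0$ on each gate, and evaluate the
circuit on these input bits. Then $F_R(\vx)_g=\delta_g$ on the inputs and the
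gates. On an output $g$, $F_R(\vx)_g$ is $x_g$ plus the value of that output.
\end{lemma}
\begin{proof}
Let $n_g=x_g$ for an input. For any other node, let $n_g$ be the number of
incoming arcs of value 1. If $g$ is an input or a gate, then
$n_g\leq\delta_g$. Choose $\theta_g$ so that the announced load is $\delta_g$
and, among the seeds of the outgoing arcs, exactly the last $n_g$ perceive
$\delta_g+1$. Explicitly, $\theta_g=(K+1)\delta_g$ if $n_g=0$, and otherwise
$\theta_g=(K+1)(\delta_g+1)-i$, where $i$ is the first of these $n_g$ seeds.
On an output, announce $x_g+n_g$. On any medium $j$ outside the circuit,
announce $x_j$.

The last $n_g$ outgoing arcs of $g$ are exactly those of value 1.
By~\eqref{eq:arc}, a seed therefore chooses the head of its arc if and only
if the arc has value 1. An input or a gate thus carries the load
$n_g+(\delta_g-n_g)=\delta_g$, and an output carries $x_g+n_g$. The forecast
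is consistent with $(R,\vx)$, and Theorem~\ref{thm:main} applies.
\end{proof}

Consider now a circuit with given input bits and a designated output $z$.
Seed 1 has access to $z$ and to a new medium $w$, with $N_w=1$ and
$\gamma_w=9/4$. Next, for each input of value 1, comes a seed that has access
only to this input. The arc seeds come last. On $w$, seed 1 gets $-5/4$. By
Lemma~\ref{lem:circuit}, on $z$ it gets $-1$ if the output is 0, and $-3/2$
if the output is 1. So it selects $w$ if and only if the output is 1. The
construction uses logarithmic space, which completes the proof of
Theorem~\ref{thm:cc}.

\section{Proof of Theorems~\ref{thm:bundles} and~\ref{thm:weights}}
\label{app:hard}

Part (i) of Theorem~\ref{thm:bundles} follows from Theorem~\ref{thm:algo},
since a seed that has only one action can be included in the initial load
$\vx$. All the other problems are in $\PS$, by a depth-first evaluation of
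the game tree. It remains to prove hardness.

\subsection{Quantified formulas}

It is $\PS$-complete to decide whether a quantified Boolean formula in
conjunctive normal form is true~\cite{SM}. We first limit the occurrences of
the literals by a standard device (compare~\cite{HS}). Replace each
occurrence $o$ of a literal by a new variable $t_o$, quantified existentially
after all the others. For each literal $\lambda$ that occurred, add the
conjunct
$$\lambda\vee\bigwedge_{o\text{ occurrence of }\lambda}\neg t_o .$$
This conjunct says that each of these $t_o$ implies $\lambda$. Since the
clauses are monotone in the $t_o$, the truth value is preserved. Finally, add
a new first variable $y_1$, quantified existentially, and add $y_1$ as a
conjunct. We obtain
$$\Phi=\exists y_1\,Q_2y_2\cdots Q_ny_n\ \varphi,$$
where $\varphi$ is built from literals by binary $\wedge$ and $\vee$, each of
the $2n$ literals occurs at most once, and $\varphi$ is false when $y_1$ is
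false.

An assignment \emph{wins} for an existential variable if it satisfies
$\varphi$, and for a universal variable if it does not. Otherwise it
\emph{loses}. In each game below, the variables are set in order, each by its
own seed, and the first seed of the game sets $y_1$. We will check the
following property after every partial assignment.
\begin{itemize}
\item[($*$)] If both values of $y_i$ lead to a loss for $y_i$, its seed sets
it to false. If exactly one value leads to a win, its seed selects that
value.
\end{itemize}
Given ($*$), backward induction shows that the play from a partial assignment
satisfies $\varphi$ if and only if the remaining quantified formula is true.
Hence the first seed sets $y_1$ to true if and only if $\Phi$ is true.

\subsection{Proof of Theorem~\ref{thm:bundles}(iii)}

We build a comparator circuit on $2n$ wires, with inputs $a_i$ and $\bar a_i$
for the literals $y_i$ and $\neg y_i$. No literal is used twice, so one
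comparator per connective computes $\varphi$ on some wire. Call its output
node $z^+$. Sort the other $2n-1$ wires by the bubble sort network, and call
$z^-$ the output that carries their $n$th largest value. Under any
assignment, exactly $n$ inputs equal 1, and comparators preserve the number
of ones. The sorted wires therefore carry $n-\varphi$ ones, so $z^-$ has the
value $\neg\varphi$.

Let $z_i=z^-$ if $y_i$ is existential, and $z_i=z^+$ otherwise. Then $z_i$
has the value 1 exactly when the assignment loses for $y_i$. Let $m_i\leq n$
be the number of variables with the same quantifier as $y_i$.

Take the media and the arc seeds that Appendix~\ref{app:cc} associates with
this circuit. Lower the cost of each $\bar a_i$ by $\varepsilon=(n+1)^{-2}$.
This preserves~\eqref{eq:arc}, and hence Lemma~\ref{lem:circuit}. Before the
arc seeds, place $n$ seeds, of which the $i$th has the actions $\{z_i,a_i\}$
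(true) and $\{z_i,\bar a_i\}$ (false).

By Lemma~\ref{lem:circuit}, every input ends with load 1. So seed $i$ gets
exactly $\varepsilon$ more from $\bar a_i$ than from $a_i$. The final load of
$z_i$ is $m_i$ after a win and $m_i+1$ after a loss. A loss therefore costs
seed $i$
$$\frac1{m_i}-\frac1{m_i+1}\geq\frac1{n(n+1)}>\varepsilon .$$
This proves ($*$).

\subsection{Proof of Theorem~\ref{thm:bundles}(ii)}

Let $S\in\mathcal{C}$ have at least two elements. The indicator vectors of
the members of $\mathcal{C}$ are the vertices of their convex hull, and there
are at least two of them. Let $T$ be a neighbor of $S$ on this polytope.
There are then integer weights $\pi(e)$ on the ground set such that $S$ and
$T$ are exactly the members of maximum total weight. Since $\mathcal{C}$ is
an antichain, we can pick three distinct elements
$$\alpha\in S\setminus T,\qquad\beta\in T\setminus S,\qquad
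\zeta\in S\setminus\{\alpha\}.$$
Let $\kappa=2$ if $\zeta\in T$, and $\kappa=1$ otherwise.

Keep the circuit and the arc seeds of the previous subsection. Before the arc
seeds, place seeds $V_1,W_1,\dots,V_n,W_n$ in this order, each with a copy of
$\mathcal{C}$. The copy of $V_i$ sends $\alpha$ to $a_i$, and that of $W_i$
sends $\alpha$ to $\bar a_i$. Both send $\zeta$ to $z_i$ and $\beta$ to a new
medium $w_i$. All other elements are sent to new media, each used by only one
seed.

For these seeds, the utility of the image of $e$ is $3\pi(e)$ plus a bonus.
The bonus is zero, with three exceptions:
\begin{itemize}
\item on $z_i$, seed $V_i$ gets $1$ if the load is at most $\kappa m_i$, and
$-1$ otherwise;
\item on $w_i$, seed $V_i$ gets $1/2$;
\item on $w_i$, seed $W_i$ gets $1$ if the load is 1, and $-1$ otherwise.
\end{itemize}
These utilities are non-increasing. The total bonus of an action lies in
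$[-1,3/2]$, an interval of length less than 3. So these seeds play only $S$
or $T$, and they compare the two by their bonuses.

Only $V_i$ and $W_i$ have access to $w_i$. Hence $W_i$ plays $T$ if $V_i$ has
played $S$, and plays $S$ if $V_i$ has played $T$. In the first case, which
we read as true, the pair puts one unit on $a_i$ and none on $\bar a_i$. In
the second case it does the opposite. In both cases it puts $\kappa$ units on
$z_i$. By Lemma~\ref{lem:circuit}, the final load of $z_i$ is $\kappa m_i$
after a win and $\kappa m_i+1$ after a loss.

The bonus of $V_i$ for $S$ is thus $1$ after a win and $-1$ after a loss. If
$\zeta\notin T$, its bonus for $T$ is $1/2$. If $\zeta\in T$, it is $3/2$
after a win and $-1/2$ after a loss. Property ($*$) holds in both cases.

\subsection{Proof of Theorem~\ref{thm:weights}}

By De Morgan's laws, both $\varphi$ and $\neg\varphi$ are monotone formulas
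in the $2n$ literals. We can therefore build in polynomial time a monotone
circuit on these literals, with output wires $o_1,\dots,o_n$, such that $o_i$
equals 1 exactly when the assignment loses for $y_i$. Its gates are binary
$\wedge$, binary $\vee$, and copy gates with one input. Each gate feeds at
most two wires, and each literal feeds at most one.

The media are $a_i$ and $\bar a_i$ for the literals, and two media
$g^{\mathrm{in}}$ and $g^{\mathrm{out}}$ for each gate $g$. The \emph{tail}
of a wire is the medium of the literal that it leaves, or $g^{\mathrm{out}}$
if it leaves the gate $g$. Its \emph{head} is $g^{\mathrm{in}}$ if it enters
the gate $g$. The head of $o_i$ is $a_i$.

A seed of \emph{type} $(j,r,j')$ has access to $j$ and $j'$. On $j$ it gets
$1$ if the load is at most $r$, and $-1$ otherwise. On $j'$ it gets $0$. We
use the following seeds:
\begin{itemize}
\item for each variable, a seed of weight 2 and type $(a_i,2,\bar a_i)$,
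where selecting $a_i$ means true;
\item for each wire, a seed of weight 1 and type
$(\text{tail},2,\text{head})$;
\item for each gate, a seed of weight 2 and type
$(g^{\mathrm{in}},r,g^{\mathrm{out}})$, with $r=3$ for $\wedge$ and $r=2$
otherwise.
\end{itemize}
The variable seeds arrive first. The other seeds follow in a topological
order of the circuit.

The tail of a wire is accessible to exactly one seed of weight 2, which
arrives before the wire seed, and to at most two seeds of weight 1. So a wire
seed selects its head if and only if that seed of weight 2 is on its tail.
The seed of a gate $g$ is the last one with access to $g^{\mathrm{in}}$. It
selects $g^{\mathrm{out}}$ if and only if at least $r-1$ wire seeds are on
$g^{\mathrm{in}}$. By induction along the circuit, a wire seed selects its
head exactly when its wire has the value 1.

If the seed of $y_i$ selects $a_i$, then the seed of the wire leaving $a_i$,
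if there is one, selects its head. The final load of $a_i$ is then $2+o_i$.
So the seed of $y_i$ selects $a_i$ if and only if this leads to a win. This
proves ($*$).

\end{document}
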